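\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}[thm]{Problem}
\newtheorem*{bezout}{B\'ezout's theorem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{{\mathbb C}}
\newcommand{\LG}{{\mathbb{LG}}(n)}
\newcommand{\sym}{\mathrm{Sym}(n)}
\newcommand{\T}{{\mathcal T}}

\title{A Short Proof of the Pole Assignment Theorem\\
for Complex Symmetric Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
Helmke, Rosenthal and Wang counted the complex symmetric feedback gains
that assign given poles to a generic strictly proper $n\times n$
transfer function which is either symmetric of McMillan degree
$\binom{n+1}{2}$ or Hamiltonian of degree $n(n+1)$. In the second case
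the prescribed characteristic polynomial must be even. We give a short
proof of their theorem that uses neither Schubert calculus nor a known
formula for the degree of the Lagrangian Grassmannian. A polynomial
identity in two variables shows that one diagonal system is
nondegenerate. The equations of that system are weighted homogeneous, so
B\'ezout's theorem gives the number of gains. We also reprove their
criterion for generic pole assignability.
\end{abstract}

\section{Introduction}

The static pole assignment problem asks for a constant output feedback
that gives a linear system a prescribed characteristic polynomial. It is
a system of polynomial equations in the entries of the gain, and one
would like to know when it has solutions and how many. For generic
systems and complex gains, Hermann and Martin~\cite{HM} treated the first
question with the dominant morphism theorem. Brockett and
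Byrnes~\cite{BB} answered the second by identifying the number of
solutions with the degree of a Grassmannian.

Electrical networks and mechanical systems lead to transfer functions
that are \emph{symmetric}, $G(s)^t=G(s)$, or \emph{Hamiltonian},
$G(-s)^t=G(s)$. Both properties are preserved by symmetric gains, which
in size $n\times n$ have $N=\binom{n+1}{2}$ free entries. Helmke,
Rosenthal and Wang~\cite{HRW} showed that a generic strictly proper
system of either kind is generically pole assignable by complex symmetric
gains exactly when its McMillan degree is at most $N$, respectively $2N$.
Their main theorem counts the gains when this bound is attained. Its
proof identifies the count with the degree of the Lagrangian Grassmannian
$\LG$, provided that the system is nondegenerate. Two substantial steps
remain after this reduction. The system
$\mathrm{diag}(s^{-1},\dots,s^{-n})$ is shown to be nondegenerate by a
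study of echelon forms and of the Bruhat order on Pl\"ucker coordinates,
and the degree of $\LG$ is quoted from Totaro~\cite{To}. That degree can
be derived from formulas of Schubert and Giambelli~\cite{To} or from
representation theory~\cite{GW}; for its relation to staircase tableaux
see~\cite{Pu}. Hillar and Sottile~\cite{HS} later treated skew-symmetric
gains. They simplified the solvability argument in that setting, and
obtained their count from Schubert calculus.

In this paper we keep the reduction and the diagonal example
of~\cite{HRW}, and replace both remaining steps by short computations.
Nondegeneracy follows from one coefficient of the identity
$\sum_i(s^i-r^i)y_i(s)y_i(r)=0$ (Lemma~\ref{example}). The same example
then supplies the count (Lemma~\ref{degree}). If the entry $F_{ij}$ of
the gain is given weight $i+j$, the coefficients of the closed loop
polynomial have degrees $2,4,\dots,2N$, and the number of gains is
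\[
\frac{2\cdot4\cdots 2N}{\prod_{1\le i\le j\le n}(i+j)} .
\]
Thus the degree of $\LG$ comes out of the proof. Beyond the Pl\"ucker
embedding, the count needs only two theorems of algebraic geometry:
B\'ezout's theorem, and the fact that projection along a projective
variety is a closed map.

The techniques behind the two computations are classical. The expression
in two variables is modelled on the Bezoutian of a pair of polynomial
matrices~\cite{AJ}. Counting the solutions of weighted homogeneous
equations by substituting powers of the variables is a standard device in
singularity theory~\cite{MO}, and Mukhin, Tarasov and
Varchenko~\cite[\S3]{MTV} use an analogous grading for the Wronski map on
a Schubert cell. What we contribute is their application to the present
problem.

Our existence statements concern complex gains. Real symmetric feedback
is subject to further obstructions~\cite{MH}, which we do not study.

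\section{Realizations with symmetry}

Throughout, a transfer function is a strictly proper matrix
$G(s)\in\C(s)^{n\times n}$ of McMillan degree $\delta\geq1$. It has a
minimal realization $G(s)=C(sI-A)^{-1}B$ with $A$ of size
$\delta\times\delta$. By Kalman's theorem~\cite[Theorem 6.2-4]{Ka}, any
two minimal realizations differ by a unique change of basis in the state
space. In particular $p(s):=\det(sI-A)$ depends only on $G$. The transfer
functions of degree $\delta$ carry the usual Zariski topology, in which a
set is open if and only if the set of all its minimal realizations is
Zariski open.

To treat the two symmetries together, put
\[
(\varepsilon,q)=(1,1)\ \text{ in the symmetric case},\qquad
(\varepsilon,q)=(-1,2)\ \text{ in the Hamiltonian case}.
\]
Let $\T_\delta$ be the subspace of transfer functions with
$G(\varepsilon s)^t=G(s)$. A property is \emph{generic} if it holds on a
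dense Zariski open subset of $\T_\delta$. We write $\sym\cong\C^N$ for
the space of complex symmetric $n\times n$ matrices.

The following facts and their proof are standard; see~\cite{HRW,HS}. We
include the argument to keep the paper self-contained.

\begin{prop}\label{realization}
\begin{itemize}
\item[(1)] Every nonempty Zariski open subset of $\T_\delta$ is dense.
\item[(2)] If $G$ is Hamiltonian, then $\delta$ is even, and
$\det(sI-A-BFC)$ is an even polynomial for every $F\in\sym$.
\end{itemize}
\end{prop}

\begin{proof}
If $(A,B,C)$ realizes $G(s)$, then
$(\varepsilon A^t,C^t,\varepsilon B^t)$ realizes $G(\varepsilon s)^t$.
For a minimal realization of $G\in\T_\delta$ there is therefore a unique
invertible $T$ with
\begin{equation}\label{T}
TA=\varepsilon A^tT,\qquad TB=C^t,\qquad C=\varepsilon B^tT .
\end{equation}
Transposing shows that $\varepsilon T^t$ also satisfies these equations,
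so $T^t=\varepsilon T$. A change of basis replaces $T$ by $S^tTS$. Hence
we can take $T$ to be one fixed matrix: the identity if $\varepsilon=1$,
and the standard symplectic matrix if $\varepsilon=-1$. For this $T$ the
equations~\eqref{T} define a vector space of triples. Its minimal triples
form a Zariski open subset, which maps continuously onto $\T_\delta$.
Since a vector space is irreducible, (1) follows.

If $\varepsilon=-1$, then $T$ is invertible and skew-symmetric, so
$\delta$ is even. By~\eqref{T}, the matrix $M=A+BFC$ satisfies
$TM=-M^tT$. Thus $M$ and $-M$ have the same characteristic polynomial,
which proves~(2).
\end{proof}

\section{Main result}

Write $\delta=qm$. For $G\in\T_\delta$ and $F\in\sym$, the closed loop
system $(I-GF)^{-1}G$ has the characteristic polynomial
\begin{equation}\label{closed}
\det(sI-A-BFC)=p(s)\det(I-G(s)F)=s^{qm}+\sum_{k=1}^m c_k(F)\,s^{q(m-k)} .
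\end{equation}
Here the $c_k$ belong to the ring $\C[F]$ of polynomials in the entries
$F_{ij}$, $i\le j$. Call a polynomial \emph{admissible} if it has the
form $\varphi(s)=s^{qm}+\sum_{k=1}^m\varphi_ks^{q(m-k)}$, that is, if it
is monic of degree $\delta$ and, in the Hamiltonian case, even.

\begin{prob}\label{problem}
Given $G\in\T_\delta$ and an admissible $\varphi$, find all $F\in\sym$
such that $c_k(F)=\varphi_k$ for $k=1,\dots,m$.
\end{prob}

We call $G$ \emph{generically pole assignable} if the problem has a
solution for every $\varphi$ in a nonempty Zariski open set of admissible
polynomials. When the solutions are finite in number, their number
counted with multiplicities is
$\dim_\C\C[F]/(c_1-\varphi_1,\dots,c_m-\varphi_m)$.

We begin with the solvability criterion. As in~\cite{HS}, we compute a
differential for an explicit system with diagonalizable state matrix.

\begin{thm}[Helmke, Rosenthal and Wang]\label{criterion}
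If $m>N$, then no $G\in\T_\delta$ is generically pole assignable. In
particular, some admissible polynomial is assigned by no real or complex
symmetric gain. If $m\le N$, then a generic $G\in\T_\delta$ is
generically pole assignable by complex symmetric gains.
\end{thm}

\begin{proof}
If $m>N$, the image of $c=(c_1,\dots,c_m):\C^N\to\C^m$ lies in a proper
subvariety. Let $m\le N$. If the differential of $c$ at $0$ is
surjective, then the image of $c$ contains a nonempty Zariski open set,
by the dominant morphism theorem. Surjectivity of this differential is a
Zariski open condition on $G$. By Proposition~\ref{realization}, one
example suffices.

Choose $m$ distinct vectors $b_1,\dots,b_m$ among the $N$ sums
$e_i+e_j$, $i\le j$, of standard basis vectors of $\C^n$, and put
\[
G(s)=\sum_{k=1}^m\frac{b_kb_k^t}{s^q-k}.
\]
This function has $qm$ simple poles with residues of rank one. Hence
$G\in\T_\delta$ and $p(s)=\prod_k(s^q-k)$. The part of~\eqref{closed}
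that is linear in $F$ equals
\[
-p(s)\,\mathrm{trace}(G(s)F)
=-\sum_{k=1}^m (b_k^tFb_k)\prod_{l\ne k}(s^q-l).
\]
The $m$ products are linearly independent, as one sees by setting
$s^q=k$. The linear forms $b_k^tFb_k$ are also independent, because the
$N$ numbers $F_{ii}+2F_{ij}+F_{jj}$, $i\le j$, determine $F$. So the
differential has rank $m$.
\end{proof}

The main theorem concerns the case $m=N$. Its proof does not use
Theorem~\ref{criterion}.

\begin{thm}[Helmke, Rosenthal and Wang]\label{main}
Let $\delta=\binom{n+1}{2}$ in the symmetric case and $\delta=n(n+1)$ in
the Hamiltonian case. For all $G$ in a dense Zariski open subset of
$\T_\delta$ and for every admissible $\varphi$, Problem~\ref{problem} has
finitely many complex symmetric solutions. Counted with multiplicities,
their number is
\begin{equation}\label{formula}
d(n)=2^{\binom n2}\,
\frac{\binom{n+1}{2}!\;1!\,2!\cdots(n-1)!}{1!\,3!\cdots(2n-1)!}
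=\frac{\binom{n+1}{2}!}{\prod_{i=0}^{n-1}(2i+1)^{n-i}} .
\end{equation}
\end{thm}

From now on $m=N$. We will use the following form of B\'ezout's theorem
twice; see~\cite[\S\S8.2, 8.4]{Fu}.

\begin{bezout}
Let $X$ be an irreducible closed subvariety of a projective space, and
let $\ell$ be a linear form such that $X_\ell=X\cap\{\ell\neq0\}$ is
isomorphic to $\C^N$. Let $h_1,\dots,h_N$ be forms of positive degrees
$d_1,\dots,d_N$ such that $\ell,h_1,\dots,h_N$ have no common zero on
$X$. Then $h_1,\dots,h_N$ have finitely many common zeros on $X$, and
\[
\dim_\C\C[X_\ell]/(h_1/\ell^{d_1},\dots,h_N/\ell^{d_N})
=d_1\cdots d_N\deg X .
\]
\end{bezout}

\noindent
(The zeros are finite in number because they avoid a hyperplane. They are
smooth points of $X$, so their intersection multiplicities are the
dimensions of the local quotient rings.)

We compactify the space of gains as in~\cite{BB,HRW}. Represent an
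$n$-plane in $\C^{2n}$ as the column span of a matrix
$\left[\begin{smallmatrix}U\\Y\end{smallmatrix}\right]$ of rank $n$ with
square blocks $U,Y$. The maximal minors of this matrix are the Pl\"ucker
coordinates of the plane. The \emph{Lagrangian Grassmannian} $\LG$ is the
closure, in the Pl\"ucker embedding, of the set of planes
$\left[\begin{smallmatrix}F\\I\end{smallmatrix}\right]$ with $F\in\sym$.
It is irreducible, and by continuity all its points satisfy
\begin{equation}\label{isotropic}
U^tY=Y^tU .
\end{equation}
The part where $\det Y\ne0$ is isomorphic to $\sym$, through $F=UY^{-1}$.

The polynomial~\eqref{closed} is the value at $(U,Y)=(F,I)$ of
\begin{equation}\label{chi}
\chi_G(U,Y):=\det\begin{bmatrix}sI-A&BU\\C&Y\end{bmatrix}
=p(s)\det(Y-G(s)U).
\end{equation}
This expression is multilinear and alternating in the columns of
$\left[\begin{smallmatrix}U\\Y\end{smallmatrix}\right]$. The coefficient
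of each power of $s$ is therefore a linear form in the Pl\"ucker
coordinates. A coefficient that vanishes on $\sym$ vanishes on $\LG$, so
for $G\in\T_\delta$ we can write
\[
\chi_G=\sum_{k=0}^N\ell_k\,s^{q(N-k)}\qquad\text{on }\LG .
\]
Here $\ell_0=\det Y$ because $G(\infty)=0$, and $\ell_k/\ell_0=c_k$ on
$\sym$.

\begin{defn}[\cite{BB,HRW}]
A transfer function $G\in\T_\delta$ is \emph{nondegenerate} if
$\chi_G(U,Y)$ is a nonzero polynomial at every point of $\LG$.
Equivalently, $\ell_0,\dots,\ell_N$ have no common zero on $\LG$.
\end{defn}

\begin{lem}\label{constant}
The nondegenerate transfer functions form a Zariski open subset of
$\T_\delta$. For each of them and each admissible $\varphi$,
Problem~\ref{problem} has finitely many solutions, and their number with
multiplicities is $\deg\LG$.
\end{lem}

\begin{proof}
The vanishing of all coefficients of the block determinant
in~\eqref{chi} is a closed condition on pairs consisting of a triple
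$(A,B,C)$ and a point of $\LG$. Since $\LG$ is projective, the projection
of this closed set to the space of triples is closed. This proves the
first claim. For the second, apply B\'ezout's theorem with $X=\LG$,
$\ell=\ell_0$ and $h_k=\ell_k-\varphi_k\ell_0$.
\end{proof}

It remains to find one nondegenerate system and to count its gains for
one polynomial. Put
\[
D(s)=\mathrm{diag}(s,s^2,\dots,s^n),\qquad G_q(s)=D(s^q)^{-1}.
\]
Then $G_q\in\T_{qN}$, and $p(s)=s^{qN}=\det D(s^q)$. Hence
$\chi_{G_q}(U,Y)=\det(D(s^q)Y-U)$.

\begin{lem}\label{example}
The symmetric transfer function $G_1$ and the Hamiltonian transfer
function $G_2$ are nondegenerate.
\end{lem}

\begin{proof}
If either is degenerate, then $\det(D(s)Y-U)$ is the zero polynomial at
some point of $\LG$. Choose a nonzero $v(s)\in\C[s]^n$ with
$Uv(s)=D(s)Yv(s)$, and put $y=Yv$. Then $y\neq0$, since
$\left[\begin{smallmatrix}U\\Y\end{smallmatrix}\right]$ has rank $n$.
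With a second variable $r$, equation~\eqref{isotropic} gives
\[
0=v(s)^t(U^tY-Y^tU)\,v(r)=\sum_{i=1}^n(s^i-r^i)\,y_i(s)\,y_i(r).
\]
Let $\mu$ be the maximum of $i+\deg y_i$ over the nonzero components
$y_i$. The coefficient of $s^\mu$ on the right is $\sum a_iy_i(r)$, where
$i$ runs over the indices attaining the maximum and $a_i\ne0$ is the
leading coefficient of $y_i$. These $y_i$ have distinct degrees $\mu-i$,
so the coefficient is not zero. This is a contradiction.
\end{proof}

\begin{lem}\label{degree}
$\displaystyle\deg\LG=2^NN!\Big/\prod_{1\le i\le j\le n}(i+j)$.
\end{lem}

\begin{proof}
Take $G=G_1$, so that $\det(D(s)-F)=s^N+\sum_kc_k(F)s^{N-k}$, and take
$\varphi=s^N$. By Lemmas~\ref{constant} and~\ref{example}, the set $Z$ of
common zeros of $c_1,\dots,c_N$ in $\sym$ is finite, and
\begin{equation}\label{down}
\dim_\C\C[F]/(c_1,\dots,c_N)=\deg\LG .
\end{equation}
For $\lambda\in\C^*$ let
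$F^\lambda=D(\lambda)FD(\lambda)=(\lambda^{i+j}F_{ij})$. From
$D(\lambda^2s)=D(\lambda)D(s)D(\lambda)$ we get
\[
\det(D(\lambda^2s)-F^\lambda)=\lambda^{2N}\det(D(s)-F),
\qquad\text{that is,}\qquad c_k(F^\lambda)=\lambda^{2k}c_k(F).
\]
Thus $Z$ is stable under $F\mapsto F^\lambda$. A nonzero $F$ has an
infinite orbit, so $Z=\{0\}$.

Now introduce $N$ variables $z_{ij}$, $i\le j$, and substitute
$F_{ij}=z_{ij}^{\,i+j}$. This turns $c_k$ into an ordinary form $h_k(z)$
of degree $2k$, and the only common zero of $h_1,\dots,h_N$ is $z=0$.
B\'ezout's theorem, with $X=\mathbb P^N$ and $\ell$ the equation of the
hyperplane at infinity, gives
\begin{equation}\label{up}
\dim_\C\C[z]/(h_1,\dots,h_N)=2\cdot4\cdots2N=2^NN! .
\end{equation}
The monomials $\prod z_{ij}^{a_{ij}}$ with $0\le a_{ij}<i+j$ form a basis
of $\C[z]$ as a module over $\C[F]$. The quotient in~\eqref{up} is
therefore a direct sum of $\prod_{i\le j}(i+j)$ copies of the quotient
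in~\eqref{down}, and the lemma follows.
\end{proof}

\begin{rem}
For $n=2$ one has
\[
\det(D(s)-F)=s^3-F_{11}s^2-F_{22}s+(F_{11}F_{22}-F_{12}^2).
\]
The unknowns have weights $2,3,4$ and the coefficients have degrees
$2,4,6$, so the count is $48/24=2$. Indeed, $\varphi$ determines
$F_{11}$, $F_{22}$ and $F_{12}^2$.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{main}]
In both cases the nondegenerate transfer functions form a subset of
$\T_\delta$ that is Zariski open by Lemma~\ref{constant}, nonempty by
Lemma~\ref{example}, and hence dense by Proposition~\ref{realization}.
For $G$ in this set and any admissible $\varphi$, Lemmas~\ref{constant}
and~\ref{degree} show that the solutions are finite in number, with total
multiplicity $2^NN!/\prod_{i\le j}(i+j)$. Finally,
\[
\prod_{i=1}^j(i+j)=\frac{(2j)!}{j!}=2\,\frac{(2j-1)!}{(j-1)!}
=2^j\cdot1\cdot3\cdots(2j-1).
\]
Taking the product over $j=1,\dots,n$, the last two expressions give the
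two forms of $d(n)$ in~\eqref{formula}.
\end{proof}

\end{document}
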